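# Nonparametric Identification of Treatment Effects Beyond Compliers with Censored Duration Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks what the assumptions used by Sant'Anna (2021) to test for effects on compliers imply about everyone else. They make potential durations independent of potential censoring times given treatment and instrument, and exclude the instrument from both. We show that they can identify population effects up to a common follow-up horizon. For a randomized, monotone binary instrument with two-sided noncompliance and no covariates, we obtain the sharp identified set for the potential outcome distributions in closed form. If the censoring law varies with the instrument in some treatment arm, and the outcome law does so in both, this set is a curve indexed by at most two compact intervals. With a randomized instrument, the law of a potential outcome is point identified if the censoring law in the opposite arm takes three distinct values, or two when treatment does not affect censoring. Under separation conditions, covariates also give point identification and, for a finite horizon, a bootstrap test of zero conditional effect in the whole population. In the baseline setting, the extrapolation disappears if independence is imposed only on realized variables.

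***Keywords:*** Duration data; external validity; instrumental variables; Kaplan–Meier; partial identification.

## 1 Introduction

A policy maker who considers making a program universal needs its effect on the whole population. An experiment with noncompliance ordinarily reveals only its effect on compliers (Imbens and Angrist, 1994). Never-takers are not seen under treatment, always-takers are not seen without it, and the usual assumptions leave both missing distributions free. When the outcome is a censored duration, a further assumption is needed even to reach the compliers. One would expect it to restore, at best, what uncensored data would have revealed.

In this article, we show that it can do much more. Sant'Anna (2021, Section 4.3) assumes that the potential durations are independent of the potential censoring times given treatment and instrument. The appeal of this condition is that censoring may depend on both, and that paper takes the identified effects to be those of compliers. We ask whether this is all that the model identifies. Without covariates, the answer is yes if the censoring law does not vary with the instrument within either treatment arm. If it does vary, the model restricts outcomes that are never observed, and it can determine their distributions completely.

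Our argument has three components. First, compliers are pooled with always-takers under one assignment and with never-takers under the other. Independence within both pools gives two expressions for the compliers' joint law of durations and censoring times, and equating them links the two kinds of noncompliers. Second, we reduce the existence of a compatible population to the signs of four mixture weights, which yields the sharp set. Third, the one scalar left undetermined can be recovered from covariates or from the censoring laws.

The closest work on censored outcomes, besides Sant'Anna (2021), includes Frandsen (2015), Sant'Anna (2016), and Lee, Kennedy and Mitra (2020), whose instrumental variable results concern compliers. Beyhum, Florens and Van Keilegom (2022) reach the population by assuming rank invariance. Without censoring, population effects are bounded by Balke and Pearl (1997) and Kitagawa (2021). Going further has required restrictions on effect heterogeneity (Angrist and Fernández-Val, 2013), on marginal treatment responses (Brinch, Mogstad and Wiswall, 2017; Mogstad, Santos and Torgovitsky, 2018), or on a copula (Chernozhukov, Fernández-Val, Han and Wüthrich, 2024). We add no restriction of these kinds.

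Several of our ideas have precedents. Mealli and Pacini (2013) sharpen bounds with a secondary outcome, a role played here by the censoring time. The algebra of two-component mixtures of product laws is that of Hall and Zhou (2003). Bounding mixture parameters by extreme likelihood ratios follows Henry, Kitamura and Salanié (2014). Here each value of the instrument gives a different decomposition of one mixture, and the data reveal different coordinates of its components.

In summary, we (i) characterize exactly what the baseline model says about noncompliers and when it is refuted, (ii) give conditions for point identification, and (iii) locate the part of the assumptions that is responsible. To our knowledge, this identifying power has not been noticed. A researcher who accepts the assumptions can use it, and one who finds it implausible should weaken them as in Section 4.4.

Section 2 contains the identification results and Section 3 the test. Section 4 treats richer instruments, several treatments, conditionally valid instruments and weaker assumptions. Sections 5 and 6 discuss an exact numerical design and the Illinois bonus experiment, and Section 7 concludes. Proofs are in the Appendix.

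**Notation:** For a signed measure $\nu$, we write $\nu f=\int f\,d\nu$. Inequalities between measures hold setwise, $\otimes$ is the product of measures, and $\perp$ denotes independence. We set $1/\infty=0$ and $0\cdot\infty=0$. An interval whose endpoints are in the wrong order is empty.

## 2 Identifying population treatment effects with censored outcomes

### 2.1 Statistical Framework

Let $\mathbf Y=(Y(0),Y(1))$ be the potential durations and $\mathbf C=(C(0),C(1))$ the potential censoring times. Let $Z\in\{0,1\}$ be the instrument, $T=T(Z)\in\{0,1\}$ the treatment, and $X\in\mathbb R^k$ the covariates. We observe $(Q,\delta,T,Z,X)$, where
$$Q=\min\{Y(T),C(T)\},\qquad \delta=1\{Y(T)\le C(T)\}.$$
Fix a horizon $\tau\in(0,\infty]$. Every duration or censoring time above $\tau$ is recorded as $\infty$, so these variables take values in $\mathbb S=[0,\tau]\cup\{\infty\}$. All results concern the recorded variables. A *cell* $(t,z)$ is an event $\{T=t,Z=z\}$ of positive probability.

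**Assumption 2.1.** (i) $(\mathbf Y,\mathbf C,T(0),T(1),X)\perp Z$ and $0<\mathbb P(Z=1)<1$; (ii) $T(1)\ge T(0)$ a.s. and $\mathbb P(T(1)>T(0))>0$.

**Assumption 2.2.** (i) $\mathbf Y\perp\mathbf C\mid T,Z$; (ii) for $t\in\{0,1\}$,
$$\mathbb P(Y(t)\le C(t)\mid X,T,Z,Y(t))=\mathbb P(Y(t)\le C(t)\mid T,Z,Y(t))\quad a.s.$$

**Assumption 2.3.** In every cell, $\mathbb P(Q>y\mid T=t,Z=z)>0$ for all real $y\le\tau$.

Assumptions 2.1 and 2.2 correspond to Assumptions 4.1 and 4.2 of Sant'Anna (2021) with a randomized instrument. Part (ii) of Assumption 2.2 comes from Stute (1993) and is void without covariates. If $\tau<\infty$, we impose it at the recorded value $\infty$ too. Both parts hold if $\mathbf C\perp(\mathbf Y,X)\mid T,Z$.

Let $F_{tz}$ and $G_{tz}$ be the laws of $Y(t)$ and $C(t)$ in cell $(t,z)$. Their hazard measures are, with probabilities taken within the cell,
$$\frac{\mathbb P(Q\in dy,\delta=1)}{\mathbb P(Q\ge y)}\quad\text{and}\quad\frac{\mathbb P(Q\in dy,\delta=0)}{\mathbb P(Q\ge y)-\mathbb P(Q=y,\delta=1)}.$$
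By Assumption 2.3, the product-limit formula identifies both laws on $\mathbb S$. Conversely, they determine the law of $(Q,\delta)$ in the cell. Without covariates, we may therefore regard the data as the cell probabilities and the pairs $(F_{tz},G_{tz})$.

Write $S=1$ for always-takers, $S=0$ for never-takers and $S=c$ for compliers. The shares $\pi_s=\mathbb P(S=s)$ are identified by $\pi_1=\mathbb P(T=1\mid Z=0)$ and $\pi_0=\mathbb P(T=0\mid Z=1)$. For $s\in\{0,1\}$, cell $(s,1-s)$ contains only type $s$. Cell $(s,s)$ mixes type $s$ with compliers, the former having weight
$$\rho_s=\pi_s/(\pi_s+\pi_c).$$
Let $P_s$ be the law of $(\mathbf Y,\mathbf C)$ given $S=s$, with marginals $\Phi_s$ for $\mathbf Y$ and $\Psi_s$ for $\mathbf C$. Put $A_s=\Phi_s-\Phi_c$ and $B_s=\Psi_s-\Psi_c$.

**Lemma 1.** *Under Assumption 2.1, Assumption 2.2(i) holds if and only if, for $s=0,1$,*
$$P_s=\Phi_s\otimes\Psi_s,\qquad P_c=\Phi_c\otimes\Psi_c-\rho_sA_s\otimes B_s.\tag{2.1}$$
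*If $\pi_s=0$, the first equation is dropped and the last term is zero. In particular, the assumptions imply*
$$\rho_1A_1\otimes B_1=\rho_0A_0\otimes B_0.\tag{2.2}$$

If always-takers differ from compliers in both durations and censoring, (2.2) forces never-takers to differ from compliers along the same line. No such link arises when independence is assumed within compliance types, as in Frangakis and Rubin (1999).

### 2.2 Characterization of the identified set

Suppose $\pi_0,\pi_1>0$. Define the outcome gap and the censoring gap in arm $t$ by
$$\Delta_t=\frac{F_{t,1-t}-F_{tt}}{1-\rho_t},\qquad \Gamma_t=\frac{G_{t,1-t}-G_{tt}}{1-\rho_t}.\tag{2.3}$$
As in Imbens and Rubin (1997), the complier laws of $Y(t)$ and $C(t)$ are
$$F_t^c=F_{tt}-\rho_t\Delta_t,\qquad G_t^c=G_{tt}-\rho_t\Gamma_t.\tag{2.4}$$
Let $M_t$ be the law of $Y(t)$ for type $1-t$, who never receive treatment $t$. The population law is
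$$F_{Y(t)}=\pi_cF_t^c+\pi_t(F_t^c+\Delta_t)+\pi_{1-t}M_t.\tag{2.5}$$
The *identified set* $\Theta$ consists of the pairs $(M_0,M_1)$ generated by populations that satisfy the assumptions and reproduce the data. The model is refuted when $\Theta$ is empty.

If the four measures in (2.4) are nonnegative, define the closed intervals
$$\mathcal I_t=\{u\in\mathbb R:F_t^c+u\Delta_t\ge0\},\qquad \mathcal J_t=\{v\in\mathbb R:G_t^c+v\Gamma_t\ge0\}.$$
Both contain $[0,1]$. Denote the endpoints of $\mathcal I_t$ by $-a_t$ and $\bar a_t$, and those of $\mathcal J_t$ by $-b_t$ and $\bar b_t$. They are finite exactly when the corresponding gap is nonzero.

If $a_tb_t<\rho_t$ for some $t$, set $\Lambda=\varnothing$. Otherwise, let $\Lambda$ consist of the nonzero real numbers in $\Lambda_+\cup(-\Lambda_-)$, where
$$\Lambda_+=\left[\max\Big\{\frac1{\bar a_0},\frac{\rho_1}{\rho_0\bar b_1},\frac{\rho_1}{a_0b_1}\Big\},\ \min\Big\{\bar a_1,\frac{\rho_1\bar b_0}{\rho_0},\frac{a_1b_0}{\rho_0}\Big\}\right],$$
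$$\Lambda_-=\left[\max\Big\{\frac1{a_0},\frac{\rho_1}{\rho_0b_1}\Big\},\ \min\Big\{a_1,\frac{\rho_1b_0}{\rho_0}\Big\}\right].$$
To cover vanishing gaps, put
$$\mathcal M_t=\begin{cases}\text{all probability laws on }\mathbb S&\text{if }\Gamma_{1-t}=0,\\ \{F_t^c\}&\text{if }\Gamma_{1-t}\ne0,\ \Delta_{1-t}=0,\\ \varnothing&\text{if }\Gamma_{1-t}\ne0,\ \Delta_{1-t}\ne0.\end{cases}$$

**Theorem 1.** *Consider the model of Assumptions 2.1–2.3 with $\pi_0,\pi_1>0$ and no covariates. If some measure in (2.4) is not nonnegative, then $\Theta=\varnothing$. Otherwise,*
$$\Theta=(\mathcal M_0\times\mathcal M_1)\ \cup\ \big\{(F_0^c+\Delta_0/\lambda,\ F_1^c+\lambda\Delta_1):\lambda\in\Lambda\big\}.$$

When $\Gamma_0=\Gamma_1=0$, both missing laws are free, as usual. When the outcome gaps are nonzero, any censoring gap, however small, replaces these two unknown distributions by one unknown number.

**Corollary 1.** *In the setting of Theorem 1, suppose the measures in (2.4) are nonnegative, $\Delta_0\ne0$, $\Delta_1\ne0$ and $(\Gamma_0,\Gamma_1)\ne(0,0)$. Then $\Lambda$ is a compact subset of $\mathbb R\setminus\{0\}$, and the model is refuted if and only if $\Lambda=\varnothing$. For $f$ integrable under every $F_{tz}$, the sharp set for $\mathbb E[f(Y(1))-f(Y(0))]$ is*
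$$\Big\{(F_1^c-F_0^c)f+(\pi_1+\pi_0\lambda)\Big(\Delta_1f-\frac{\Delta_0f}{\lambda}\Big):\lambda\in\Lambda\Big\}.\tag{2.6}$$

In particular, when $\tau=\infty$ and the cell means are finite, the average treatment effect has finite sharp bounds although durations are unbounded.

**Remark 1.** The extrapolation does not require exceptional data. If $|\Delta_t|\le\varepsilon F_t^c$ and $|\Gamma_t|\le\varepsilon G_t^c$, then $a_t,\bar a_t,b_t,\bar b_t\ge1/\varepsilon$. For given type shares, all data with sufficiently small $\varepsilon$ are therefore compatible with the model.

### 2.3 Point identification

The next identity needs neither monotonicity nor a binary instrument.

**Lemma 2.** *Let $T$ be binary and $Z$ finitely valued. Suppose $(\mathbf Y,\mathbf C)\perp Z$ and Assumption 2.2(i) holds. For bounded measurable $f,g$ and each $z$ with $0<\mathbb P(T=1\mid Z=z)<1$,*
$$\big[F_{tz}f-\mathbb Ef(Y(t))\big]\big[G_{1-t,z}\,g-\mathbb Eg(C(1-t))\big]=-\operatorname{Cov}\big(f(Y(t)),g(C(1-t))\big).\tag{2.7}$$

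As $z$ varies, the identified points $(F_{tz}f,\ G_{1-t,z}\,g)$ thus move along a possibly degenerate hyperbola whose asymptotes are the population means.

For the result with covariates, let $R_s$ be the law of $X$ in cell $(s,1-s)$ minus its law in cell $(s,s)$, divided by $1-\rho_s$.

**Theorem 2.** *Suppose Assumptions 2.1–2.3 hold.*

*(a) One-sided noncompliance. Let $\pi_1=0<\pi_0$. If $\Gamma_0\ne0$, then $\mathbf Y\perp(T,Z)$, so $\Delta_0=0$ and $F_{Y(t)}=F_{tt}$ for both $t$. If $\Gamma_0=0$ and there are no covariates, $M_1$ is unrestricted.*

*(b) Censoring unaffected by treatment. Let $\pi_0,\pi_1>0$, $C(0)=C(1)$ and $\Gamma_{1-t}\ne0$. Choose a bounded $g$ for which the numbers $\gamma_z=G_{1-t,z}\,g$ differ, and put $\gamma=\sum_s\mathbb P(T=s\mid Z=0)\,G_{s0}\,g$. Then*
$$F_{Y(t)}=\frac{(\gamma_1-\gamma)F_{t1}-(\gamma_0-\gamma)F_{t0}}{\gamma_1-\gamma_0}.\tag{2.8}$$

*(c) Covariates. Let $\pi_0,\pi_1>0$, and let $\Delta_0$, $\Delta_1$ and $R_1$ be nonzero. Suppose that, for some $t$,*
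$$G_{t0}([y,\infty])\ne G_{t1}([y,\infty])\quad\text{for }F_{tt}\text{-almost every }y.\tag{2.9}$$
*Then the true $\lambda$ in Theorem 1 is the unique solution of $R_0=\lambda R_1$. Hence $F_{Y(0)}$ and $F_{Y(1)}$ are identified. So is the joint law of $(Y(t),X)$, for each $t$ satisfying (2.9).*

Part (a) rests on the classical fact about collapsing a table over a binary variable (see Birch, 1963). Part (c) also carries a strong testable implication: the covariate laws of the three compliance types must be collinear.

## 3 Asymptotic Theory

### 3.1 Test statistic

Theorem 2(c) lets us replace the complier hypothesis of Sant'Anna (2021) by its population version,
$$H_0:\ \mathbb P(Y(1)\le y\mid X)=\mathbb P(Y(0)\le y\mid X)\ \ a.s.\quad\text{for all }y\le\tau.$$
Let $\tau<\infty$ and suppose the conditions of Theorem 2(c) hold, with (2.9) for both $t$. Let $F_{tz}(y,x)$ be the joint distribution function of $(Y(t),X)$ in cell $(t,z)$, and define $\Delta_t(y,x)$ and $F_t^c(y,x)$ from it by (2.3)–(2.4). The proof of Theorem 2(c) shows that the difference between the population distribution functions of $(Y(1),X)$ and $(Y(0),X)$ is
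$$I(y,x)=F_1^c(y,x)-F_0^c(y,x)+(\pi_1+\pi_0\lambda)\{\Delta_1(y,x)-\Delta_0(y,x)/\lambda\}.\tag{3.1}$$
Thus $H_0$ holds if and only if $I$ vanishes on $\mathcal W=[0,\tau]\times\mathbb R^k$.

Fix a bounded $h$ with $R_1h\ne0$, so that $\lambda=R_0h/R_1h$. Given $n$ i.i.d. observations, estimate $\lambda$ and the type shares by their sample analogues. Estimate $F_{tz}(y,x)$ by Stute's (1993) Kaplan–Meier estimator within the cell. Substitution in (3.1) gives $\hat I_n$, and the statistic is $KS_n=\sqrt n\sup_{\mathcal W}|\hat I_n|$.

### 3.2 Limit distribution and critical values

Let $\hat I_n^*$ be the same estimator computed from a resample drawn with replacement. For $\alpha\in(0,1)$, let $c^*_{n,\alpha}$ be the conditional $(1-\alpha)$-quantile of $\sqrt n\sup_{\mathcal W}|\hat I_n^*-\hat I_n|$.

**Theorem 3.** *Under the conditions of Section 3.1, $\sqrt n(\hat I_n-I)$ converges weakly in $\ell^\infty(\mathcal W)$ to a tight centered Gaussian process $\mathbb G$. Conditionally on the data, $\sqrt n(\hat I_n^*-\hat I_n)$ has the same limit in probability. Moreover:*

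1. *Under $H_0$, if $\mathbb G$ is not identically zero, $\mathbb P(KS_n>c^*_{n,\alpha})\to\alpha$.*
2. *Under any fixed alternative satisfying these conditions, $\mathbb P(KS_n>c^*_{n,\alpha})\to1$.*

These limits are pointwise in the data generating process. The censoring gaps justify (3.1), but appear in none of its denominators.

## 4 Some extensions of the basic setup

### 4.1 Instruments with more than two values

Three points determine the hyperbola in Lemma 2. This removes the need for covariates, monotonicity and a common censoring time.

**Theorem 4.** *Let $T$ be binary and $Z$ finitely valued, with every pair $(t,z)$ having positive probability. Suppose $(\mathbf Y,\mathbf C)\perp Z$ and Assumptions 2.2(i) and 2.3 hold. If $G_{1-t,z}$ takes at least three distinct values as $z$ varies, then $F_{Y(t)}$ is identified.*

### 4.2 More than two treatments

Let $T\in\{1,\dots,K\}$ with $K\ge2$, let $\mathbf Y=(Y(1),\dots,Y(K))$, and let one censoring time $C$ apply under all treatments. Let $Z$ be finitely valued, with $p_{sz}=\mathbb P(T=s\mid Z=z)>0$ for all $s,z$. Fix $t$, and let $\mathcal A_z$ be the affine hull of $\{G_{sz}:s\ne t\}$ in the space of signed measures.

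**Theorem 5.** *Consider the model defined by $(\mathbf Y,C)\perp Z$, $\mathbf Y\perp C\mid T,Z$ and Assumption 2.3, without covariates.*

*(a) If $\bigcap_z\mathcal A_z=\varnothing$, then $F_{Y(t)}=\sum_z\omega_zF_{tz}$, with real weights that depend only on the $p_{sz}$ and $G_{sz}$.*

*(b) Suppose that in every cell the law of $\mathbf Y$ is at least $\varepsilon\,\nu_1\otimes\cdots\otimes\nu_K$, for a common $\varepsilon>0$ and common probability laws $\nu_s$, with $\nu_t$ not a point mass. If $\bigcap_z\mathcal A_z\ne\varnothing$, then $F_{Y(t)}$ is not identified.*

Under the overlap condition in (b), identification of a population outcome law is therefore decided by the censoring laws in the other arms.

**Remark 2.** Theorems 4 and 5(a) allow confounding. Choose $v_{sz}\in\mathbb R^{K-1}$ with $\sum_sp_{sz}v_{sz}=0$ and $\Sigma_z=\sum_sp_{sz}v_{sz}v_{sz}'$ nonsingular. Under a product reference law, let $\xi(\mathbf Y)$ and $\zeta(C)$ be uniformly small centered vectors with linearly independent coordinates. Given $Z=z$, assign $(\mathbf Y,C,T=s)$ the density
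$$p_{sz}(1+v_{sz}'\Sigma_z^{-1}\xi)(1+v_{sz}'\zeta).$$
Each cell has a product law, and the sum over $s$ is $1+\xi'\zeta$ for every $z$. The law of $\mathbf Y$ depends on the cell, and the $v_{sz}$ can be chosen to meet either theorem's condition.

### 4.3 Instruments that are valid given covariates

Sant'Anna (2021) allows $\mathbb P(Z=1\mid X)$ to vary. Part (ii) of Assumption 2.2 still links the types in that case. We use a rank condition, in the spirit of the completeness argument of D'Haultfœuille (2010). Fix $t$ and write $f_s(y,x)=\mathbb P(Y(t)=y,S=s\mid X=x)$.

**Theorem 6.** *Replace Assumption 2.1(i) by $(\mathbf Y,\mathbf C,T(0),T(1))\perp Z\mid X$ and $0<\mathbb P(Z=1\mid X)<1$ a.s., and keep the other assumptions. Let $\pi_0,\pi_1>0$, and let $Y(t)$ take values in a known finite set $\{y_1,\dots,y_m\}\subset\mathbb S$. Then $f_t$ and $f_c$ are identified. Suppose also that*

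1. *$G_{t0}([y_j,\infty])\ne G_{t1}([y_j,\infty])$ for all $j$;*
2. *the $2m$ functions $f_t(y_j,\cdot)$ and $f_c(y_j,\cdot)$ are linearly independent in $L^2(\mathbb P_X)$.*

*Then the population law of $(Y(t),X)$ is identified.*

### 4.4 Weaker censoring conditions

The extrapolation needs two things: independence for counterfactual as well as realized variables, and exclusion of the instrument from censoring. Either can be dropped without losing the complier outcome laws.

**Theorem 7.** *Consider the setting of Theorem 1.*

*(a) Weaken Assumption 2.2(i) to $Y(T)\perp C(T)\mid T,Z$. The data are then compatible with the model if and only if*
$$F_{tt}\otimes G_{tt}\ge\rho_t\,F_{t,1-t}\otimes G_{t,1-t},\qquad t=0,1.\tag{4.1}$$

*(b) Keep Assumption 2.2(i), but delete $\mathbf C$ from Assumption 2.1(i). The data are then compatible with the model if and only if $F_0^c,F_1^c\ge0$.*

*In both cases, compatible data identify the complier outcome laws as $F_t^c$ and leave $(M_0,M_1)$ unrestricted.*

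Condition (4.1) is the instrument validity inequality of Balke and Pearl (1997) and Kitagawa (2015), applied to the pair of duration and censoring time.

## 5 An exact numerical design

Let $\tau=\infty$ and $\pi_0=\pi_1=1/4$, so that $\rho_0=\rho_1=1/3$. Each individual has two binary traits $(U,V)$, distributed as follows.

| Group | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| Always-takers | 1 | 0 | 0 | 0 |
| Compliers | 4/27 | 5/27 | 14/27 | 4/27 |
| Never-takers | 0 | 0 | 0 | 1 |
| Cell $T=Z=1$ | 35/81 | 10/81 | 28/81 | 8/81 |
| Cell $T=Z=0$ | 8/81 | 10/81 | 28/81 | 35/81 |

Since $35\cdot8=10\cdot28$, the traits are independent in every cell. Let $e_m$ be the exponential law with mean $m$. Given the type and traits, draw independently:

- $Y(1)\sim e_{24}$ if $U=1$, and $Y(1)\sim e_{12}$ otherwise;
- $Y(0)\sim e_{12}$ if $U=1$, and $Y(0)\sim(e_{12}+e_{24})/2$ otherwise;
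- $C(0)=C(1)\sim e_{96}$ if $V=1$, and $C(0)=C(1)\sim e_{48}$ otherwise.

With $Z$ randomized, Assumptions 2.1–2.3 hold. We have $F_1^c=F_0^c=\frac13e_{24}+\frac23e_{12}$, so treatment has no distributional effect on compliers. The population average effect is $3/2$.

The gaps are $\Delta_1=\frac23(e_{24}-e_{12})$, $\Delta_0=\frac16(e_{24}-e_{12})$, $\Gamma_1=\frac13(e_{96}-e_{48})$ and $\Gamma_0=-2\Gamma_1$. The measure $we_{2m}+(1-w)e_m$ is nonnegative exactly when $0\le w\le2$. Hence
$$\mathcal I_1=[-\tfrac12,\tfrac52],\quad\mathcal I_0=[-2,10],\quad\mathcal J_1=[-2,4],\quad\mathcal J_0=[-2,1],$$
and $\Lambda=\{-\frac12\}\cup[\frac14,1]$. The average effect in (2.6) is $(1+\lambda)(8-2/\lambda)/4$, which gives the following sets.

| Information used | Sharp set for the average effect |
|---|---|
| Either model of Theorem 7, with finite means | $\mathbb R$ |
| Assumptions 2.1–2.3, no covariates | $[0,3]$ |
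| Assumptions 2.1–2.3 and $C(0)=C(1)$ | $\{3/2\}$ |
| Assumptions 2.1–2.3, with $X=U$ observed | $\{3/2\}$ |

## 6 Implications for the Illinois Reemployment Bonus Experiment

In the experiment analyzed by Sant'Anna (2021), control claimants had no access to a bonus, so $\pi_1=0$. The refusal rates were 16% for the job search incentive and 35% for the hiring incentive.

Theorem 2(a) leaves two possibilities. If all spells are censored at 26 weeks, then $\Gamma_0=0$ and the duration data say nothing about how refusers would fare under treatment. If the censoring law of refusers differs from that of the control group, the assumptions imply that participation is independent of both potential durations. The complier effect is then the population effect, and any difference between the duration laws of refusers and controls refutes the model. We have not reanalyzed the data.

## 7 Conclusion and Suggestions for further Work

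A censoring assumption introduced to study compliers can determine the outcome distributions of noncompliers. We have found its exact content for a randomized binary instrument without covariates, and conditions for point identification in several richer designs.

When types differ in both durations and censoring, the model requires the exact balance (2.2). We offer no behavioral reason to expect it, so applications that rely on the extrapolation must defend it. We have not obtained the sharp set with covariates when the conditions of Theorems 2(c) and 6 fail. Inference that is uniform over weak covariate differences also remains open.

## Appendix: Proofs

**Proof of Lemma 1.** By Assumption 2.1, $(\mathbf Y,\mathbf C)$ has law $P_s$ in cell $(s,1-s)$ and law $\rho_sP_s+(1-\rho_s)P_c$ in cell $(s,s)$. Independence in these cells means
$$P_s=(\Phi_c+A_s)\otimes(\Psi_c+B_s),$$
$$\rho_sP_s+(1-\rho_s)P_c=(\Phi_c+\rho_sA_s)\otimes(\Psi_c+\rho_sB_s).$$
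Subtract $\rho_s$ times the first equation from the second. The cross terms cancel, leaving
$$(1-\rho_s)P_c=(1-\rho_s)\Phi_c\otimes\Psi_c-\rho_s(1-\rho_s)A_s\otimes B_s.$$
The steps are reversible. If $\pi_s=0$, cell $(s,s)$ contains only compliers and the claim is immediate. ∎

**Proof of Theorem 1.** In any compatible population, the $Y(t)$-marginals of $\Phi_c$, $A_t$ and $A_{1-t}$ are $F_t^c$, $\Delta_t$ and $M_t-F_t^c$. The $C(t)$-marginals of $\Psi_c$ and $B_t$ are $G_t^c$ and $\Gamma_t$. In particular, the measures in (2.4) must be nonnegative.

Conversely, take probability laws $P_0,P_1,P_c$ that satisfy (2.1) and have these marginals. Draw the type with the given shares, and draw $Z$ independently. By Lemma 1, this population satisfies the assumptions and reproduces the data. It remains to find all such laws.

*Step 1: both sides of (2.2) vanish.* For each $s$, either $A_s=0$ or $B_s=0$. If $\Gamma_s\ne0$, then $A_s=0$, so $\Delta_s=0$ and $M_{1-s}=F^c_{1-s}$. Thus $(M_0,M_1)\in\mathcal M_0\times\mathcal M_1$.

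Conversely, fix a pair in this product and make all four variables independent within each type. Give compliers the marginals (2.4). For type $s$, take
$$Y(s)\sim F_s^c+\Delta_s,\quad Y(1-s)\sim M_{1-s},\quad C(s)\sim G_s^c+\Gamma_s,\quad C(1-s)\sim G^c_{1-s}.$$
If $\Gamma_s=0$, then $B_s=0$. Otherwise $A_s=0$, by the definition of $\mathcal M_{1-s}$. Hence (2.1) holds.

*Step 2: necessity when (2.2) is nonzero.* Equality of nonzero product measures gives
$$A_0=\lambda A_1,\qquad B_0=\mu B_1,\qquad\mu=\frac{\rho_1}{\rho_0\lambda},\tag{A.1}$$
for some $\lambda\ne0$. So $A_1$ has marginals $(\Delta_0/\lambda,\Delta_1)$, and $B_1$ has marginals $(\Gamma_0/\mu,\Gamma_1)$. It follows that $M_0=F_0^c+\Delta_0/\lambda$ and $M_1=F_1^c+\lambda\Delta_1$.

Put $\mathcal I=\mathcal I_1\cap\lambda\mathcal I_0$ and $\mathcal J=\mathcal J_1\cap\mu\mathcal J_0$. Taking marginals shows that $\Phi_c+uA_1\ge0$ implies $u\in\mathcal I$, and that $\Psi_c+vB_1\ge0$ implies $v\in\mathcal J$. Therefore
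$$\{0,1,\lambda\}\subset\mathcal I,\qquad\{0,1,\mu\}\subset\mathcal J.\tag{A.2}$$
Define
$$\sigma=\inf_{E:\,A_1(E)>0}\frac{\Phi_c(E)}{A_1(E)},\qquad\kappa=\inf_{E:\,B_1(E)>0}\frac{\Psi_c(E)}{B_1(E)}.$$
Both are finite, since $A_1$ and $B_1$ are nonzero and have total mass zero. Nonnegativity of $P_c$ on rectangles gives $\sigma\kappa\ge\rho_1$. Also $\Phi_c-\sigma A_1\ge0$ and $\Psi_c-\kappa B_1\ge0$. Hence
$$\text{there are }\sigma,\kappa>0\text{ with }-\sigma\in\mathcal I,\ -\kappa\in\mathcal J,\ \sigma\kappa\ge\rho_1.\tag{A.3}$$

*Step 3: (A.2) and (A.3) are sufficient.* Let $\lambda\neq0$ satisfy them, with $\mu$ as in (A.1). Let $[u_-,u_+]$ be the convex hull of $\{-\sigma,1,\lambda\}$, and $[v_-,v_+]$ that of $\{-\kappa,1,\mu\}$. These intervals lie in $\mathcal I$ and $\mathcal J$, so
$$\Phi^\pm=(F_0^c+u_\pm\Delta_0/\lambda)\otimes(F_1^c+u_\pm\Delta_1),$$
$$\Psi^\pm=(G_0^c+v_\pm\Gamma_0/\mu)\otimes(G_1^c+v_\pm\Gamma_1)$$
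are probability laws. Let $\Phi(u)$ be the affine interpolation with $\Phi(u_\pm)=\Phi^\pm$, and let $A$ be its slope. Define $\Psi(v)$ and $B$ likewise. The marginals of $\Phi(u)$ are $F_0^c+u\Delta_0/\lambda$ and $F_1^c+u\Delta_1$, and similarly for $\Psi(v)$. Set
$$P_1=\Phi(1)\otimes\Psi(1),\quad P_0=\Phi(\lambda)\otimes\Psi(\mu),\quad P_c=\Phi(0)\otimes\Psi(0)-\rho_1A\otimes B.$$
These have the required marginals, and they satisfy (2.1) because $\rho_0\lambda\mu=\rho_1$. Only $P_c\ge0$ needs checking. Expansion gives
$$\begin{aligned}(u_+-u_-)(v_+-v_-)P_c={}&(u_+v_+-\rho_1)\,\Phi^-\otimes\Psi^-+(u_-v_--\rho_1)\,\Phi^+\otimes\Psi^+\\&+(\rho_1-u_+v_-)\,\Phi^-\otimes\Psi^++(\rho_1-u_-v_+)\,\Phi^+\otimes\Psi^-.\end{aligned}$$
All four coefficients are nonnegative, because $u_+,v_+\ge1$, $u_-,v_-<0$ and $u_-v_-\ge\sigma\kappa\ge\rho_1$.

*Step 4: solving the inequalities.* For $\lambda>0$, (A.2) reads $1/\bar a_0\le\lambda\le\bar a_1$ and $1/\bar b_0\le\mu\le\bar b_1$. Condition (A.3) reads
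$$\min(a_1,\lambda a_0)\min(b_1,\mu b_0)\ge\rho_1.$$
Its four products give $a_1b_1\ge\rho_1$, $a_0b_0\ge\rho_0$, $\lambda\ge\rho_1/(a_0b_1)$ and $\lambda\le a_1b_0/\rho_0$. Together these describe the positive part of $\Lambda$.

For $\lambda<0$, (A.2) reads $1/a_0\le|\lambda|\le a_1$ and $1/b_0\le|\mu|\le b_1$, with $a_0,b_0>0$. These imply $a_1b_1\ge\rho_1/\rho_0\ge\rho_1$ and $a_0b_0\ge\rho_0/\rho_1\ge\rho_0$. They also imply (A.3), with $\sigma=|\lambda|$ and $\kappa=|\mu|$. This is the negative part of $\Lambda$. ∎

**Proof of Corollary 1.** One of $\mathcal M_0,\mathcal M_1$ is empty. Since $a_t$ and $\bar a_t$ are finite, the closed intervals defining $\Lambda$ are bounded and stay away from zero. By (2.5),
$$F_{Y(1)}=F_1^c+(\pi_1+\pi_0\lambda)\Delta_1,\qquad F_{Y(0)}=F_0^c+(\pi_1+\pi_0\lambda)\Delta_0/\lambda.\tag{A.4}$$
Integrating $f$ gives (2.6). ∎

**Proof of Lemma 2.** Let $p=\mathbb P(T=t\mid Z=z)$. Let $\bar f_s$ and $\bar g_s$ be the means of $f(Y(t))$ and $g(C(1-t))$ in cell $(s,z)$. Conditioning on $Z=z$ changes neither the population means nor the covariance. The within-cell covariances vanish, so the covariance equals
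$$p(1-p)(\bar f_t-\bar f_{1-t})(\bar g_t-\bar g_{1-t}).$$
The two factors on the left of (2.7) are $(1-p)(\bar f_t-\bar f_{1-t})$ and $-p(\bar g_t-\bar g_{1-t})$. ∎

**Proof of Theorem 2.** (a) Lemma 1 gives $A_0\otimes B_0=0$. If $\Gamma_0\ne0$, then $A_0=0$, that is, $\mathbf Y\perp S$. Since $Z\perp(\mathbf Y,S)$ and $T$ is a function of $(S,Z)$, we get $\mathbf Y\perp(T,Z)$. If $\Gamma_0=0$, use the construction of Step 1 above with $F_1^c=F_{11}$, $G_1^c=G_{11}$ and any $M_1$.

(b) Since $\mathbf C\perp Z$, we have $\gamma=\mathbb Eg(C(0))$. Equate the left sides of (2.7) for $z=0,1$ and solve for $\mathbb Ef(Y(t))$.

(c) Both $A_s$ are nonzero, and $B_t\ne0$ by (2.9), so (A.1) holds. Let $L_s$ be the law of $(Y(t),X)$ given $S=s$, and put $\tilde A_s=L_s-L_c$. Define
$$g_s(y)=\mathbb P(C(t)\ge y\mid S=s),\qquad\beta_s=g_s-g_c,$$
$$N_s(dy,dx)=\mathbb P(Y(t)\in dy,X\in dx,Y(t)\le C(t)\mid S=s).$$
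By the two parts of Assumption 2.2, the probability that $Y(t)\le C(t)$ given $Y(t)=y$, $X$ and the cell equals the probability that $C(t)\ge y$ in that cell. Thus, for $s=0,1$,
$$N_s=(g_c+\beta_s)(L_c+\tilde A_s),$$
$$\rho_sN_s+(1-\rho_s)N_c=(g_c+\rho_s\beta_s)(L_c+\rho_s\tilde A_s).$$
The subtraction used in Lemma 1 gives $N_c=g_cL_c-\rho_s\beta_s\tilde A_s$ for both $s$. Since $\beta_0=\mu\beta_1$ and $\rho_0\lambda\mu=\rho_1$,
$$\beta_1(y)\,(\tilde A_0-\lambda\tilde A_1)(dy,dx)=0.$$
By (2.9) and $\beta_0=\mu\beta_1$, the function $\beta_1$ is nonzero $F_{tt}$-almost everywhere. The $y$-marginals of $L_c$ and $L_t$ are absolutely continuous with respect to $F_{tt}$, which mixes them with positive weights. So is that of $L_{1-t}$, which by (A.1) is a linear combination of those two. Hence $\tilde A_0=\lambda\tilde A_1$. Taking $X$-marginals gives $R_0=\lambda R_1$.

It also follows that the equation for $Y(t)$ in (A.4) holds for joint laws with $X$. The joint law of $(Y(t),X)$ in cell $(t,z)$ is identified. For finite $y$, divide the observed measure of $(Q,X)$ on $\{\delta=1\}$ by $G_{tz}([y,\infty])>0$. For $y=\infty$, subtract the finite part from the observed law of $X$. This proves (c) and (3.1). ∎

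**Proof of Theorem 3.** Within a cell, let $H(y,x)=\mathbb P(Q\le y,X\le x,\delta=1)$ and $w(y)=F_{tz}([y,\infty])/\mathbb P(Q\ge y)$. Then
$$F_{tz}(y,x)=\int_{[0,y]}w(s)\,H(ds,x),$$
and Stute's estimator is the plug-in version. The denominator of $w$ is bounded away from zero on $[0,\tau]$. So $w$ is a Hadamard differentiable function of the observed subdistribution functions, by the differentiability of the Kaplan–Meier map (van der Vaart and Wellner, 1996, Section 3.9).

We check that the integral is differentiable uniformly in $x$. Let $w_n=w+\epsilon_n\phi_n$ have bounded variation, and let $H_n=H+\epsilon_n\psi_n$ be subdistribution functions, where $\epsilon_n\to0$ and $\phi_n\to\phi$, $\psi_n\to\psi$ uniformly. The difference quotient is
$$\int_{[0,y]}w\,d\psi_n(\cdot,x)+\int_{[0,y]}\phi_n\,dH_n(\cdot,x).$$
The first term converges uniformly by integration by parts, since $w(y)=1/G_{tz}([y,\infty])$ is monotone and bounded. In the second, $\phi$ is a uniform limit of step functions and each $H_n(\cdot,x)$ has variation at most one. As $H_n\to H$ uniformly, this term converges uniformly to $\int_{[0,y]}\phi\,dH(\cdot,x)$. The limit is linear and continuous in $(\phi,\psi)$.

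The remaining operations in (3.1) are smooth, because the cell probabilities, $1-\rho_t$, $R_1h$ and $\lambda$ are nonzero. The underlying empirical averages are indexed by finitely many VC classes of indicators and finitely many bounded functions, which form a Donsker class. The functional delta method and its bootstrap version (van der Vaart and Wellner, 1996, Theorems 3.9.4 and 3.9.11) give both weak limits.

The supremum norm of a tight centered Gaussian process that is not identically zero has a continuous distribution (Tsirelson, 1975). This gives the first conclusion. Under a fixed alternative, $KS_n/\sqrt n\to\sup|I|>0$ in probability while $c^*_{n,\alpha}=O_{\mathbb P}(1)$, which gives the second. ∎

**Proof of Theorem 4.** Take three values of $z$ with distinct $G_{1-t,z}$. A real vector space is not a union of three proper subspaces, so some bounded $g$ makes the numbers $\gamma_z=G_{1-t,z}\,g$ distinct. For bounded $f$, put $x_z=F_{tz}f$, $m=\mathbb Ef(Y(t))$ and $\gamma=\mathbb Eg(C(1-t))$. By Lemma 2, $(x_z-m)(\gamma_z-\gamma)$ equals a constant $d$.

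If the three $x_z$ are equal, this forces $m=x_z$. Otherwise, the points $(x_z,\gamma_z)$ are not collinear. Indeed, collinearity would give $x_z=r_0+r_1\gamma_z$ with $r_1\ne0$, and the quadratic $(r_0+r_1u-m)(u-\gamma)-d$ would have three roots. The linear system
$$x_z\gamma_z=m\gamma_z+\gamma x_z+(d-m\gamma)$$
in the unknowns $(m,\gamma,d-m\gamma)$ is therefore nonsingular, and it determines $m$. ∎

**Proof of Theorem 5.** (a) Let $\mathcal V$ be the finite-dimensional span of all $G_{sz}$, and let $\mathcal V_z$ be the span of $\{G_{sz}:s\ne t\}$. The elements of $\mathcal V_z$ with total mass one form $\mathcal A_z$. By hypothesis, the total mass functional therefore vanishes on $\bigcap_z\mathcal V_z$. The annihilator of this intersection is the sum of the annihilators. So total mass equals $\sum_z\ell_z$, for linear functionals $\ell_z$ on $\mathcal V$ that vanish on $\mathcal V_z$.

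For a Borel set $E$ and every $z$,
$$\mathbb P(Y(t)\in E,\,C\in\cdot\,)=\sum_sp_{sz}\,\mathbb P(Y(t)\in E\mid T=s,Z=z)\,G_{sz}.$$
Applying $\ell_z$ and summing over $z$ gives $F_{Y(t)}(E)=\sum_zp_{tz}\ell_z(G_{tz})F_{tz}(E)$.

(b) Write a common point as $\Xi=\sum_{s\ne t}c_{sz}G_{sz}$, with $\sum_{s\ne t}c_{sz}=1$ for each $z$. Choose a bounded $h$ with $\nu_th=0$ and $\nu_t|h|>0$. Let $\eta$ have density $h(y_t)$ with respect to $\nu_1\otimes\cdots\otimes\nu_K$.

In each cell with $s\ne t$, add $\epsilon c_{sz}\eta/p_{sz}$ to the law of $\mathbf Y$, keeping $C$ independent with law $G_{sz}$. For small $\epsilon>0$, these are probability laws. The law of $(\mathbf Y,C)$ given $Z=z$ changes by $\epsilon\eta\otimes\Xi$, which does not depend on $z$, so the model still holds. The $Y(s)$-marginal of $\eta$ vanishes for $s\ne t$, so the data are unchanged. Yet $F_{Y(t)}$ changes by the nonzero measure $\epsilon h\,d\nu_t$. ∎

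**Proof of Theorem 6.** By exchanging labels, take $t=1$. The joint law of $(Y(1),X)$ in each treated cell is identified as in the proof of Theorem 2(c). Since $\mathbb P(Y(1)=y,T=1\mid X=x,Z=z)$ equals $f_1$ for $z=0$ and $f_1+f_c$ for $z=1$, both functions are identified.

Let $g_{sz}(y)=\mathbb P(C(1)\ge y\mid T=s,Z=z)$. The probability $\mathbb P(Y(1)=y,Y(1)\le C(1)\mid X,Z=z)$ does not depend on $z$. By Assumption 2.2, this means
$$(f_1+f_c)g_{11}+f_0g_{01}=f_1g_{10}+(f_c+f_0)g_{00},$$
or
$$(g_{01}-g_{00})f_0=(g_{10}-g_{11})f_1+(g_{00}-g_{11})f_c.$$
At each $y_j$, the two conditions make the right side a nonzero function of $x$. Thus $g_{01}(y_j)\ne g_{00}(y_j)$, and $f_0(y_j,\cdot)=u_jf_1(y_j,\cdot)+v_jf_c(y_j,\cdot)$ for some scalars $u_j,v_j$. Summing over $j$ gives
$$\mathbb P(T=0\mid Z=1,X=x)=\sum_j\{u_jf_1(y_j,x)+v_jf_c(y_j,x)\}.$$
Linear independence determines the coefficients, hence $f_0$, and hence the law of $(Y(1),X)$. ∎

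**Proof of Theorem 7.** In both models, the realized duration and censoring time are independent within cells. So $F_{tz}$ and $G_{tz}$ remain identified, and $F_t^c$ is the complier law of $Y(t)$.

(a) The difference between the two sides of (4.1) is $1-\rho_t$ times the complier law of $(Y(t),C(t))$. This proves necessity. Conversely, define that law by the normalized difference. Give type $t$ the law $F_{t,1-t}\otimes G_{t,1-t}$ for $(Y(t),C(t))$ and any law for $(Y(1-t),C(1-t))$. Make the two pairs independent within each type. This reproduces the data with arbitrary $M_0,M_1$.

(b) Necessity is immediate. For sufficiency, construct $(\mathbf Y,S)$ with the identified marginals and arbitrary $M_0,M_1$, and draw $Z$ independently. In cell $(t,z)$, draw $C(0)=C(1)$ from $G_{tz}$, independently of $(\mathbf Y,S)$. ∎
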